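# Sharp Convergence Rates of Dual Coordinate Descent for Logistic Regression and Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Huang and Lin (2011) proved that cyclic coordinate descent on the dual of logistic regression eventually converges linearly, at an unspecified rate. Later results make the rate explicit, but their bounds grow polynomially with the penalty parameter $C$ and the number of instances $l$. We show that the rate is governed by the optimal objective value $P^*$. If the instances have norm at most $R$ and the method starts near zero, every sweep removes at least a fraction $1/(4(1+R^2P^*)^2)$ of the optimality gap, in any update order. For data with a fixed margin, halving the gap takes $O(\log^2(Cl))$ sweeps, where the previous bound is at least of order $(Cl)^2$. Both bounds are tight. In terms of the trace $\kappa$ of the Hessian of the loss at the optimum, we also find the sharp constant: the worst asymptotic rate for a fixed order is $1-(4\pi^2+o(1))/\kappa^2$. The contraction bounds extend to maximum entropy and to inexactly solved sub-problems.

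## 1 Introduction

Logistic regression (LR) is a standard model for two-class data. From instances $x_i\in\mathbb R^n$ and labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, it obtains a weight vector by minimizing

$$P(w)=\frac12\|w\|^2+C\sum_{i=1}^l\log\bigl(1+e^{-y_iw^Tx_i}\bigr),\qquad C>0. \tag{1}$$

Let $w(\alpha)=\sum_i\alpha_iy_ix_i$ and $0\log0=0$. The dual problem is

$$\min_{\alpha\in[0,C]^l}\ D(\alpha)=\frac12\|w(\alpha)\|^2+\sum_{i=1}^l\bigl(\alpha_i\log\alpha_i+(C-\alpha_i)\log(C-\alpha_i)\bigr). \tag{2}$$

Its quadratic term has the matrix $Q_{ij}=y_iy_jx_i^Tx_j$. We write $w^*$ and $\alpha^*$ for the two optimal solutions, $P^*=P(w^*)$, and $R=\max_i\|x_i\|$.

Yu et al. (2011) solve (2) by minimizing over one variable at a time, a method implemented in LIBLINEAR. A *sweep* updates every variable once. Let $\alpha^s$ be the iterate after $s$ sweeps, and put $\Delta(\alpha)=D(\alpha)-D(\alpha^*)$ and $\Delta_s=\Delta(\alpha^s)$. Their main convergence result (their Theorem 6) states that, for some $\mu<1$ and $s_0$,

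$$\Delta_{s+1}\le\mu\Delta_s\qquad\text{for all }s\ge s_0. \tag{3}$$

It gives no estimate of either constant. The general theory of Li et al. (2018) allows $s_0=0$, with

$$\frac1{1-\mu}=1+4C^2\|Q\|^2\log^2(3l), \tag{4}$$

where $\|Q\|$ is the spectral norm and can be as large as $lR^2$.

In this paper we prove that, from a start near zero, (3) holds with $s_0=0$ and

$$\frac1{1-\mu}=4(1+R^2P^*)\min\{1+R^2P^*,\ l\}.$$

This is optimal up to an absolute factor when $R^2P^*$ and $l$ are large. The gain over (4) is largest when the model fits well. On separable data with a fixed margin, the dependence on both $C$ and $l$ drops from polynomial to polylogarithmic. A finer form of the bound uses the Hessian at the optimum and has the best possible leading constant.

Maximum entropy (ME) is the multi-class counterpart of LR. Yu et al. treat it by a two-level method and prove convergence without a rate. Our bounds hold for that method as well, with no explicit dependence on the number of labels. They lose only a constant factor if the inner loop is stopped by a simple test.

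Section 2 reviews the known rates. Sections 3 and 4 present the results for LR and ME. Section 5 applies the same estimates to independent sampling of coordinates, and Section 6 concludes. All proofs are in the appendix.

## 2 Existing Rates for Coordinate Descent Methods

We describe three lines of earlier work and what we take from them.

### 2.1 Cyclic Updates

Yu et al. derive (3) from Luo and Tseng (1992). Wang and Lin (2014) obtain global linear rates for feasible descent methods through error bounds. The result closest to our setting is Theorem 4 of Li et al. (2018), on exact block minimization of a quadratic plus a separable strongly convex function. The logarithmic terms in (2) have modulus $4/C$, and substituting this value gives (4).

For quadratic objectives, Sun and Ye (2021) prove nearly matching upper and lower bounds. Gladin and Ibodova (2026) give instance-specific rates for box-constrained quadratics such as the SVM dual, and Yu and Diakonikolas (2026) give tight bounds for the cyclic Kaczmarz method. These analyses measure the interaction between updates by the triangular part of a Gram matrix. We begin with the same interaction term, but bound it by viewing the error after a sweep as a closed curve.

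### 2.2 Independently Sampled Updates

If every index is drawn uniformly with replacement, $O((1+CR^2)\log(\Delta_0/\epsilon))$ passes over the data give an expected gap of at most $\epsilon$ (Shalev-Shwartz and Zhang, 2013). Acceleration replaces $CR^2$ by its square root, up to logarithmic factors (Shalev-Shwartz and Zhang, 2016). Both bounds are polynomial in $C$.

### 2.3 Bounds That Use Local Curvature

Vainsencher et al. (2015) exploit smoothness near the optimum by changing the sampling distribution. In the primal, the logistic loss bounds its own Hessian, a fact behind fast rates for gradient methods on separable data (Axiotis and Sviridenko, 2023; Kale et al., 2026).

For entropy-regularized linear programs, Peyré (2026) uses strong convexity of the entropy on sets of bounded mass. Podlipnova et al. (2026) use block curvature bounds that grow with the optimality gap, and our quantity $K_s$ below has a similar form. These works concern other algorithms and do not give a rate for cyclic minimization of (2).

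## 3 Convergence Rates for Logistic Regression

We first explain what (4) loses. We then state the contraction bounds, show that they are sharp, and count the total number of sweeps. The procedure under study is Algorithm 1. With the order $1,\dots,l$, it is Algorithm 5 of Yu et al. with exactly solved sub-problems.

> **Algorithm 1** Dual coordinate descent
>
> 1. Take a feasible $\alpha^0$.
> 2. For $s=0,1,\dots$
>    - Choose any ordering of $\{1,\dots,l\}$.
>    - In that order, minimize $D$ over each $\alpha_i$ with the other variables fixed.
>    - Call the result $\alpha^{s+1}$.

### 3.1 Issues in Using Global Strong Convexity

The logarithmic terms in (2) have second derivative $1/(\alpha_i(1-\alpha_i/C))$. This equals $4/C$ only at $\alpha_i=C/2$, and it is much larger for a confidently classified instance. We therefore define

$$h_i=\alpha_i^*(1-\alpha_i^*/C),\qquad H=\nabla^2P(w^*)-I=\sum_ih_ix_ix_i^T,$$

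$$\kappa_i=h_i\|x_i\|^2,\qquad \kappa=\operatorname{tr}H=\sum_i\kappa_i,\qquad \tau=R^2P^*.$$

The last two quantities are closely related. Appendix A.1 shows that

$$\kappa\le\tau\ \text{ always},\qquad \tau\le2\kappa\log\frac{eCl}{2\kappa}\ \text{ if all }\|x_i\|=1. \tag{5}$$

One cannot simply replace $C/4$ by $h_i$ in a global analysis, because $\alpha_i^s/\alpha_i^*$ may be exponentially large. Our proof needs no control of these individual ratios. It controls only a weighted sum of the variables, which the optimality gap bounds.

Some statements need a condition on the initial point. We call $\alpha^0$ a *cold start* if $\Delta_0\le P^*$. The point $\alpha^0=0$ satisfies this with equality. Yu et al. take $\alpha_i^0=\min(\epsilon_1C,\epsilon_2)$, which is a cold start whenever $\epsilon_2lR^2\le2\log(1/\epsilon_1)$; see Appendix A.1. For their values $\epsilon_1=10^{-3}$ and $\epsilon_2=10^{-8}$, it suffices that $lR^2\le10^9$.

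### 3.2 Contraction in Every Sweep

For $K\ge0$, define

$$N(K)=\min\Bigl\{1+\frac{(1+K)^2}{\pi^2},\ \frac{l(1+K)}4\Bigr\},\qquad \phi(K)=(1+K)\min\{1+K,\ l\}.$$

These two functions agree up to absolute factors. Our main result is the following.

**Theorem 1** *For every initial point, every choice of orderings and every $s\ge0$, Algorithm 1 satisfies*

$$\Delta_{s+1}\le\Bigl(1-\frac1{1+N(K_s)}\Bigr)\Delta_s,\qquad K_s=\bigl(\sqrt\kappa+R\sqrt{2\Delta_s}\bigr)^2. \tag{6}$$

*In particular, from a cold start,*

$$\Delta_{s+1}\le\Bigl(1-\frac1{4\phi(\tau)}\Bigr)\Delta_s\qquad\text{for all }s\ge0. \tag{7}$$

Appendix A.3 proves this theorem. The primal iterates converge as well, since $\|w(\alpha^s)-w^*\|^2\le2\Delta_s$.

The data have *margin* $\gamma>0$ if some unit vector $u$ satisfies $y_iu^Tx_i\ge\gamma$ for all $i$.

**Theorem 2** *Suppose that the data have margin $\gamma$, and let $L=\log(1+2Cl\gamma^2)$. From a cold start, (6) holds with $K_s$ replaced by $8R^2L/\gamma^2$. Consequently,*

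$$\Delta_{s+1}\le\Bigl(1-\frac1{7\phi(R^2L/\gamma^2)}\Bigr)\Delta_s\qquad\text{for all }s\ge0. \tag{8}$$

See Appendix A.4 for the proof. Every data set with margin $\gamma$ has $\|Q\|\ge l\gamma^2$. Hence, for fixed $R$ and $\gamma$ and large $Cl$, the right side of (4) is at least of order $(Cl)^2$, while (8) gives $O(\log^2(Cl))$.

A trace can be much larger than a spectral norm, so we also record a spectral version. Let $Q_{\min}=\min_i\|x_i\|^2$. We may assume $Q_{\min}>0$, as a variable with $x_i=0$ is solved by its first update.

**Theorem 3** *Let $\Lambda_s=\min\{(\|H\|^{1/2}+R\sqrt{2\Delta_s})^2,\ C\|Q\|\}$ and $\Gamma_s=\min\{\Lambda_s,\ \|Q\|/Q_{\min}\}$. Then (6) also holds with $N(K_s)$ replaced by*

$$\Lambda_s\min\bigl\{K_s,\ C\operatorname{tr}Q,\ l,\ \Gamma_s\lceil\log_2l\rceil^2\bigr\}.$$

Appendix A.5 contains the proof. The displayed quantity is at most $C^2\|Q\|^2\lceil\log_2l\rceil^2$, so Theorem 3 is at least as strong as (4) on every data set.

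### 3.3 Sharpness of the Rates

For large $\kappa$ and near the optimum, (6) guarantees that a sweep removes a fraction of about $\pi^2/\kappa^2$ of the gap. If the ordering is fixed, the long-run guarantee is four times better. Let $\kappa_{\min}=\min_i\kappa_i$.

**Theorem 4** *If all sweeps use the same ordering, then from every initial point*

$$\limsup_{s\to\infty}\Delta_s^{1/s}\le1-\frac1{1+N_\infty},\qquad N_\infty=\frac{\kappa^2+9\kappa}{4\pi^2(1+\kappa_{\min})}+\frac\kappa4.$$

We prove this in Appendix A.6. For lower bounds, take an even $l$, a number $\gamma\in[0,1/2]$, and unit vectors in the plane with

$$y_ix_i=\bigl(\gamma,\ (-1)^i\sqrt{1-\gamma^2}\bigr)^T,\qquad i=1,\dots,l. \tag{9}$$

For $\gamma=0$, the dual Hessian at the optimum is, up to signs and scaling, the matrix of Sun and Ye (2021). The constant $4\pi^2$ already appears in their lower bound for quadratics. Here we must also handle a positive margin and the nonlinear iteration from a distant start.

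**Theorem 5** *Run Algorithm 1 on the data (9) in the order $1,\dots,l$, and put $\omega=1/\kappa+1/l$.*

*(a) There is an absolute constant $c_0$ with the following property. If $\kappa,l\ge c_0$, then for all but countably many $\beta_0\in(0,C)$, the start $\alpha^0=(\beta_0,\dots,\beta_0)$ gives*

$$\liminf_{s\to\infty}\Delta_s^{1/s}\ge1-(1+c_0\omega)\frac{4\pi^2\omega}{(1-\gamma^2)^2\kappa}.$$

*(b) If $\gamma=0$, then $\limsup_{\alpha^0\to\alpha^*}\Delta_1/\Delta_0\ge1-\pi^2\omega/\kappa$.*

*(c) If $\gamma=0$, then $\kappa=Cl/4$ and $\tau=Cl\log2$. If $\gamma>0$, the data have margin $\gamma$ and $L/(10\gamma^2)\le\kappa\le L/\gamma^2$, with $L$ as in Theorem 2.*

Appendix A.7 gives the proof. The starts in (a) have the form used by Yu et al., and they are cold for small $\beta_0$.

Since $\kappa/\omega$ has the order of $\phi(\kappa)$, parts (a) and (c) show that (7) and (8) are optimal up to absolute factors. This remains true if an arbitrarily large $s_0$ is allowed in (3). Now let $\gamma=0$, $\kappa\to\infty$ and $l/\kappa\to\infty$. Part (b) shows that $\pi^2$ in $N(K)$ cannot be increased. Part (a) and Theorem 4 show that the worst asymptotic rate of a fixed ordering, over all problems with a given $\kappa$, is

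$$1-\frac{4\pi^2+o(1)}{\kappa^2}.$$

### 3.4 The Overall Number of Sweeps

As the gap falls, $K_s$ approaches $\kappa$. The initial gap therefore contributes to the polynomial part of the cost only through an additive term.

**Corollary 1** *For any start and $0<\epsilon\le\Delta_0$, Algorithm 1 reaches $\Delta_s\le\epsilon$ within*

$$O\bigl(\phi(R^2\Delta_0)+\phi(\kappa)\log(2\Delta_0/\epsilon)\bigr)$$

*sweeps. The implied constant is absolute.*

This is proved at the end of Appendix A.3. The next result shows that $P^*$ also bounds the work from below on every data set.

**Theorem 6** *Let $\xi=\log(4Cl/P^*)$, and take a cold start with $\sum_i\alpha_i^0\le P^*/(8\xi)$. Any sequence of exact one-variable updates that reaches $\Delta\le P^*/2$ has length at least $Q_{\min}P^*/(128\xi^2)$.*

See Appendix A.8. As a consequence, fix a data set with nonzero instances, start from zero, and let $C\to\infty$.

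- If the data have a positive margin, Theorem 2 halves the gap in $O(\log C)$ sweeps.
- Otherwise every $w$ has $y_iw^Tx_i\le0$ for some $i$, so $C\log2\le P^*\le Cl\log2$. By Theorems 1 and 6, halving the gap takes $\Theta(C)$ sweeps.

## 4 Convergence Rates for Maximum Entropy

We now turn to the two-level method for ME. We first treat its outer level with exact block minimization, and then allow the inner level to stop early.

### 4.1 The Dual of ME and Block Updates

Let $x_1,\dots,x_l$ be the observed contexts, $Y$ the label set with $|Y|\ge2$, and $f_{iy}=f(x_i,y)\in\mathbb R^n$ the feature vectors. Let $\tilde{\mathcal P}$ be the empirical distribution and $\sigma^2$ the regularization parameter. Put $c_{iy}=\sigma^2\tilde{\mathcal P}(x_i,y)$ and $C_i=\sum_yc_{iy}>0$. After multiplication by $\sigma^2$, the primal objective of Yu et al. is

$$P(w)=\frac12\|w\|^2-\sum_{i,y}c_{iy}\log\mathcal P_w(y\mid i),\qquad \mathcal P_w(y\mid i)=\frac{\exp(w^Tf_{iy})}{\sum_{y'}\exp(w^Tf_{iy'})}.$$

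Scaling their dual objective and variables by $\sigma^2$ gives, up to an additive constant,

$$\min_\alpha\ D(\alpha)=\frac12\|w(\alpha)\|^2+\sum_{i,y}\alpha_{iy}\log\alpha_{iy}\quad\text{subject to}\quad\alpha_{iy}\ge0,\ \ \sum_y\alpha_{iy}=C_i, \tag{10}$$

where $w(\alpha)=\sum_{i,y}(c_{iy}-\alpha_{iy})f_{iy}$. The scaling does not affect the method. Algorithm 1 now minimizes over one block $\alpha_i=(\alpha_{iy})_{y\in Y}$ at a time.

LR is the case of two labels with features $(0,-y_ix_i)$, counts $(C,0)$ and blocks $(C-\alpha_i,\alpha_i)$. In general we set

$$R=\max_{i,y,y'}\|f_{iy}-f_{iy'}\|,\qquad g_{iy}=f_{iy}-\frac1{C_i}\sum_{y'}\alpha^*_{iy'}f_{iy'},\qquad \kappa_i=\sum_y\alpha^*_{iy}\|g_{iy}\|^2.$$

Then $\|g_{iy}\|\le R$ and $H=\nabla^2P(w^*)-I=\sum_{i,y}\alpha^*_{iy}g_{iy}g_{iy}^T$. The definitions of $\kappa$, $\tau$ and a cold start are unchanged. The point $\alpha=c$ is a cold start.

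The data have margin $\gamma$ if each context has a single observed label $y_i$ and some unit vector $u$ satisfies $u^T(f_{iy_i}-f_{iy})\ge\gamma$ for all $i$ and all $y\ne y_i$. Finally, let $W=(|Y|-1)\sum_iC_i$, which equals $Cl$ for LR.

**Theorem 7** *For problem (10), Theorem 1 and Corollary 1 hold as stated. Theorem 2 holds with $L=\log(1+2W\gamma^2)$, and Theorem 4 holds with $\kappa_{\min}$ replaced by zero.*

Appendices A.3, A.4 and A.6 are written for (10), so they prove this theorem too.

### 4.2 Solving the Sub-problem Approximately

In practice the sub-problem is handled by finitely many Newton steps or two-variable updates. It is enough that they achieve a fixed share of the possible decrease.

**Theorem 8** *Let $0<\theta\le1$. Suppose that every block update is feasible and decreases $D$ by at least $\theta$ times the decrease of exact minimization over that block. Then, for LR and ME,*

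$$\Delta_{s+1}\le\Bigl(1-\frac{\theta}{100(1+N(K_s))}\Bigr)\Delta_s\qquad\text{for all }s\ge0.$$

*From a cold start, $K_s$ may be replaced by $6\tau$, or by $8R^2L/\gamma^2$ for data with margin $\gamma$.*

The hypothesis can be checked without knowing the exact minimizer. Let $\alpha$ be the current point of the inner loop for block $i$, and let $\alpha^{\rm old}$ be the point at which that loop began. Stop once

$$\sum_y\alpha_{iy}\log\frac{\alpha_{iy}}{C_i\,\mathcal P_{w(\alpha)}(y\mid i)}\le D(\alpha^{\rm old})-D(\alpha). \tag{11}$$

This test guarantees $\theta=1/2$, and any inner method that converges to the block minimizer passes it after finitely many steps. Appendix A.9 proves the theorem and both claims.

## 5 A Related Method

Stochastic dual coordinate ascent (Shalev-Shwartz and Zhang, 2013) uses the same exact update, but draws each index uniformly with replacement. Let $\kappa_{\max}=\max_i\kappa_i$.

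**Theorem 9** *For LR and ME, one such update $\alpha\mapsto\alpha^+$ satisfies*

$$\mathbb E\,\Delta(\alpha^+)\le\Bigl(1-\frac1{l(1+4\bar K)}\Bigr)\Delta(\alpha),\qquad \bar K=\min\Bigl\{\bigl(\sqrt{\kappa_{\max}}+R\sqrt{\Delta(\alpha)}\bigr)^2,\ 2R^2\max_iC_i\Bigr\}.$$

*If $\Delta(\alpha)\le P^*$, then $\bar K$ may be replaced by $4\tau$, or by $8R^2L/\gamma^2$ for data with margin $\gamma$.*

Appendix A.10 has the short proof. For LR, the second entry of the minimum recovers the known $O(1+CR^2)$ passes per halving. With a margin, the count becomes $O(1+R^2L/\gamma^2)$. For fixed separable data and large $C$, this is also below the accelerated bound in Section 2.2.

## 6 Discussion and Conclusions

Table 1 compares the guarantees for LR.

**Table 1** Passes that suffice to halve the gap from a cold start, up to absolute factors. The last row refers to the expected gap.

| Updates | Earlier bound (Section 2) | Here, any data | Here, margin $\gamma$ |
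|---|---|---|---|
| Sweeps in any order | $1+C^2\lVert Q\rVert^2\log^2(3l)$ | $\phi(R^2P^*)$, or Theorem 3 | $\phi(R^2L/\gamma^2)$ |
| Independent sampling | $1+CR^2$ | $1+R^2\min\{C,P^*\}$ | $1+R^2L/\gamma^2$ |

A large $C$ slows dual coordinate descent only to the extent that it raises the optimal objective value. For cyclic updates, the worst-case dependence on that value and on the margin is determined up to absolute factors. The dependence on $\kappa$ is determined together with its leading constant. These are worst-case statements, and particular data sets may converge much faster. We do not know whether the additive term in Corollary 1 is optimal.

## A Appendix

### A.1 Preliminary Facts

We work with (10) unless LR is specified.

**Divergences.** For $a\ge0$ and $b>0$, let $k(a,b)=a\log(a/b)-a+b$. Then

$$k(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad k(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{12}$$

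The first inequality follows from Taylor's theorem in $a$. The second follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. Both extend to $a=0$ by continuity. Write $\mathrm{KL}_i(\alpha,\beta)=\sum_yk(\alpha_{iy},\beta_{iy})$ and $\mathrm{KL}=\sum_i\mathrm{KL}_i$.

**Optimality.** The function $D$ is strictly convex, and $a\log a$ has derivative $-\infty$ at zero. Hence $\alpha^*$ and all block minimizers are unique and strictly positive (see also Yu et al., 2011, Theorem 7). Block $i$ of a feasible $\beta$ is optimal, given the other blocks, exactly when

$$\log\beta_{iy}-w(\beta)^Tf_{iy}\quad\text{does not depend on }y. \tag{13}$$

Suppose that (13) holds and that a feasible $\alpha$ differs from $\beta$ only in block $i$. The linear term in the expansion of $D$ about $\beta$ vanishes, so

$$D(\alpha)-D(\beta)=\tfrac12\|w(\alpha)-w(\beta)\|^2+\mathrm{KL}_i(\alpha,\beta). \tag{14}$$

At $\alpha^*$, condition (13) holds for every block and gives $\alpha^*_{iy}=C_i\mathcal P_{w(\alpha^*)}(y\mid i)$. Thus $\nabla P(w(\alpha^*))=0$ and $w^*=w(\alpha^*)$. The same expansion yields

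$$\Delta(\alpha)=\tfrac12\|w(\alpha)-w^*\|^2+\mathrm{KL}(\alpha,\alpha^*). \tag{15}$$

Define the entropy $E(\alpha)=\sum_{i,y}\alpha_{iy}\log(C_i/\alpha_{iy})\ge0$. Substituting the formula for $\alpha^*$ gives $P^*=E(\alpha^*)-\frac12\|w^*\|^2$, and therefore

$$P^*-\Delta(\alpha)=E(\alpha)-\tfrac12\|w(\alpha)\|^2. \tag{16}$$

For LR with every $\alpha_i=a$, the right side is at least $la\log(C/a)-\frac12(laR)^2$. This proves the cold-start condition in Section 3.1.

**An entropy bound.** Designate one label in each block. Let $M_i(\alpha)$ be the sum of the other entries of block $i$, and let $M=\sum_iM_i$. The designated entry contributes $(C_i-M_i)\log(C_i/(C_i-M_i))\le M_i$ to $E$. For every other entry and any real $\xi$, the inequality $k(\alpha_{iy},C_ie^{-\xi})\ge0$ reads

$$\alpha_{iy}\log(C_i/\alpha_{iy})+\alpha_{iy}\le\xi\alpha_{iy}+C_ie^{-\xi}.$$

Summing, and then taking $\xi=\log(W/M)$, we obtain

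$$E(\alpha)\le\xi M+We^{-\xi}\ \text{ for all }\xi,\qquad E(\alpha)\le M\log(eW/M). \tag{17}$$

**Proof of (5).** Fix $i$ and put $v_y=\alpha^*_{iy}/C_i$. Then

$$\kappa_i=\frac{C_i}2\sum_{y,y'}v_yv_{y'}\|f_{iy}-f_{iy'}\|^2\le\frac{C_iR^2}2\sum_yv_y(1-v_y)\le\frac{C_iR^2}2\sum_yv_y\log\frac1{v_y}.$$

So $\kappa\le R^2E(\alpha^*)/2$. The loss is nonnegative, which gives $E(\alpha^*)=P^*+\frac12\|w^*\|^2\le2P^*$. Hence $\kappa\le\tau$ for both LR and ME.

For LR with unit-norm instances, designate the larger entry of each block of $\alpha^*$. Then $M\le2\sum_ih_i=2\kappa\le W$. The function $M\log(eW/M)$ increases on $[0,W]$, and $P^*\le E(\alpha^*)$. The second part of (5) now follows from (17).

**Block changes.** For a vector $v_i=(v_{iy})_y$ with zero sum, put

$$F_iv_i=-\sum_yv_{iy}f_{iy}=-\sum_yv_{iy}g_{iy}.$$

This is the change in $w(\alpha)$ when $v_i$ is added to block $i$. For any positive weights $m_{iy}$, the Cauchy–Schwarz inequality gives

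$$\|F_iv_i\|^2\le t_i\sum_y\frac{|v_{iy}|^2}{m_{iy}},\qquad t_i=\sum_ym_{iy}\|g_{iy}\|^2. \tag{18}$$

**Wirtinger's inequalities** (Hardy et al., 1952, Section 7.7). Let $U:[0,T]\to\mathbb C^n$ be continuous and piecewise linear, with mean $\bar U$. Then

$$\int\|U\|^2\le\frac{T^2}{\pi^2}\int\|U'\|^2\qquad\text{if }U(0)=U(T)=0, \tag{19}$$

$$\int\|U-\bar U\|^2\le\frac{T^2}{4\pi^2}\int\|U'\|^2\qquad\text{if }U(0)=U(T). \tag{20}$$

### A.2 A Lemma on Ordered Sums

**Lemma 1** *Let $p_i,q_i\in\mathbb R^n$ and $t_i>0$ for $i=1,\dots,l$, with $\sum_it_i\le K$. Put $U_j=\sum_{i\le j}p_i$ and $U_0=0$. Then*

$$\Bigl(\sum_jU_{j-1}^Tq_j\Bigr)^2\le N(K)\Bigl(\|U_l\|^2+\sum_i\frac{\|p_i\|^2}{t_i}\Bigr)\sum_j\Bigl(1+\frac1{t_j}\Bigr)\|q_j\|^2.$$

*Proof.* Let $A_0=\|U_l\|^2+\sum_i\|p_i\|^2/t_i$. By Cauchy–Schwarz, it suffices to show that

$$\sum_j\frac{t_j}{1+t_j}\|U_{j-1}\|^2\le N(K)A_0. \tag{21}$$

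Define a curve $U$ that moves linearly from $U_{j-1}$ to $U_j$ on consecutive intervals $I_j$ of length $t_j$. Let it then return linearly from $U_l$ to $0$ on an interval of length one. The total duration is $T\le1+K$, the curve vanishes at both ends, and $\int\|U'\|^2=A_0$.

Let $Z_j=U_{j-1}+p_j/2$. Since $t/12+1/t\ge1/4$ for all $t>0$,

$$\int_{I_j}\bigl(\|U\|^2+\|U'\|^2\bigr)=t_j\|Z_j\|^2+\Bigl(\frac{t_j}{12}+\frac1{t_j}\Bigr)\|p_j\|^2\ge t_j\|Z_j\|^2+\|p_j/2\|^2\ge\frac{t_j}{1+t_j}\|U_{j-1}\|^2.$$

The last step is Cauchy–Schwarz applied to $U_{j-1}=Z_j-p_j/2$. Summing over $j$ and using (19), we bound the left side of (21) by $(1+T^2/\pi^2)A_0$.

The curve travels from $0$ to $U_{j-1}$ and back, so $2\|U_{j-1}\|\le\int\|U'\|\le\sqrt{TA_0}$. The left side of (21) is therefore also at most $lTA_0/4$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Write $\alpha=\alpha^s$, $\alpha'=\alpha^{s+1}$ and $\delta=\Delta_s-\Delta_{s+1}\ge0$. Relabel the blocks so that this sweep uses the order $1,\dots,l$. Define

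$$p_i=F_i(\alpha_i'-\alpha_i^*),\qquad q_i=F_i(\alpha_i'-\alpha_i),\qquad U_j=\sum_{i\le j}p_i,\qquad X=\sum_{i<j}p_i^Tq_j=\sum_jU_{j-1}^Tq_j.$$

Note that $U_l=w(\alpha')-w^*$. In (18), use the weights $m_{iy}=\max\{\alpha_{iy},\alpha'_{iy},\alpha^*_{iy}\}$, and set

$$a_i=\sum_y\frac{(\alpha'_{iy}-\alpha^*_{iy})^2}{m_{iy}},\qquad b_i=\|q_i\|^2+\sum_y\frac{(\alpha'_{iy}-\alpha_{iy})^2}{m_{iy}},$$

$$A=\|U_l\|^2+\sum_ia_i,\qquad B=\sum_ib_i.$$

**The decrease.** By (14), update $i$ decreases $D$ by $\frac12\|q_i\|^2+\mathrm{KL}_i(\alpha,\alpha')$. This is at least $b_i/2$ by (12). Hence

$$B\le2\delta. \tag{22}$$

**The remaining gap.** Just after update $i$, the weight vector is $w^{(i)}=w^*+U_l-\sum_{j>i}q_j$. Subtract (13) at $\alpha^*$ from (13) at this point, multiply by $\alpha'_{iy}-\alpha^*_{iy}$, and sum over $y$. The multipliers have zero sum, so

$$\mathrm{KL}_i(\alpha',\alpha^*)+\mathrm{KL}_i(\alpha^*,\alpha')=-(w^{(i)}-w^*)^Tp_i=-U_l^Tp_i+\sum_{j>i}p_i^Tq_j.$$

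Summing over $i$ gives

$$\|U_l\|^2+\mathrm{KL}(\alpha',\alpha^*)+\mathrm{KL}(\alpha^*,\alpha')=X.$$

By (15), and because $\mathrm{KL}_i(\alpha^*,\alpha')\ge a_i/2$,

$$\Delta_{s+1}+A/2\le X. \tag{23}$$

Suppose that $X^2\le NAB$ for some number $N\ge0$. Then $X\le A/2+NB/2$, so (22) and (23) give $\Delta_{s+1}\le N\delta$. We have shown that

$$X^2\le NAB\quad\Longrightarrow\quad\Delta_{s+1}\le\Bigl(1-\frac1{1+N}\Bigr)\Delta_s. \tag{24}$$

**The interaction term.** Blocks with $t_i=0$ have $p_i=q_i=0$ and can be omitted from $X$. For the others, (18) gives $\|p_i\|^2/t_i\le a_i$ and $(1+1/t_i)\|q_i\|^2\le b_i$. Lemma 1 therefore yields

$$X^2\le N(K)AB\qquad\text{whenever }\sum_it_i\le K. \tag{25}$$

**The weights.** Put $e_{iy}=\sqrt{m_{iy}}-\sqrt{\alpha^*_{iy}}\ge0$. By (12) and (15),

$$\sum_{i,y}e_{iy}^2\le\mathrm{KL}(\alpha,\alpha^*)+\mathrm{KL}(\alpha',\alpha^*)\le2\Delta_s.$$

Minkowski's inequality and $\|g_{iy}\|\le R$ now give

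$$\Bigl(\sum_it_i\Bigr)^{1/2}=\Bigl(\sum_{i,y}\bigl(\sqrt{\alpha^*_{iy}}+e_{iy}\bigr)^2\|g_{iy}\|^2\Bigr)^{1/2}\le\sqrt\kappa+R\sqrt{2\Delta_s}. \tag{26}$$

Together, (24)–(26) prove (6).

From a cold start, $\Delta_s\le P^*$ for all $s$. With (5), this gives $K_s\le(1+\sqrt2)^2\tau\le6\tau$. Finally,

$$2+(1+6\tau)^2/\pi^2\le4(1+\tau)^2,\qquad 1+l(1+6\tau)/4\le4l(1+\tau),$$

which proves (7). ∎

For Corollary 1, the bound $K_s\le2\kappa+4R^2\Delta_s$ gives $1+N(K_s)=O(\phi(\kappa)+\phi(R^2\Delta_s))$. Reducing the gap from $2^{-j}\Delta_0$ to $2^{-j-1}\Delta_0$ thus takes $O(\phi(\kappa)+\phi(2^{-j}R^2\Delta_0))$ sweeps. For $x\ge1$ we have $\phi(x/2)\le\frac34\phi(x)$, and for $x\le1$ we have $\phi(x)\le4\le4\phi(\kappa)$. Summing over $0\le j<\lceil\log_2(\Delta_0/\epsilon)\rceil$ proves the claim. ∎

### A.4 Proof of Theorem 2

Designate the observed label $y_i$ in each block. Let $\beta$ be feasible with $\Delta(\beta)\le P^*$, and write $M=M(\beta)$. Then

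$$\|w(\beta)\|\ge u^Tw(\beta)=\sum_i\sum_{y\ne y_i}\beta_{iy}\,u^T(f_{iy_i}-f_{iy})\ge\gamma M.$$

By (16) and (17), $\frac12\gamma^2M^2\le M\log(eW/M)$. With $z=\gamma^2M/2$, this gives $ze^z\le eW\gamma^2/2\le2W\gamma^2$. Since $e^z-1\le ze^z$, we get $z\le L$. Thus $M(\beta)\le2L/\gamma^2$, and this applies to each of $\alpha$, $\alpha'$ and $\alpha^*$.

Now consider $\sum_it_i=\sum_{i,y}m_{iy}\|g_{iy}\|^2$. The terms with $y\ne y_i$ total at most $R^2(M(\alpha)+M(\alpha')+M(\alpha^*))$. For the observed label, $m_{iy_i}\le C_i$ and $\|g_{iy_i}\|\le RM_i(\alpha^*)/C_i$, so its term is at most $R^2M_i(\alpha^*)$. Hence

$$\sum_it_i\le8R^2L/\gamma^2. \tag{27}$$

Apply (24) and (25). The elementary bound $1+N(8x)\le7\phi(x)$ then gives (8). ∎

### A.5 Proof of Theorem 3

Keep the notation of Appendix A.3, and let $\Sigma=\sum_{i,y}m_{iy}g_{iy}g_{iy}^T$. Repeating (26) with $(u^Tg_{iy})^2$ in place of $\|g_{iy}\|^2$, for unit vectors $u$, gives $\|\Sigma\|^{1/2}\le\|H\|^{1/2}+R\sqrt{2\Delta_s}$.

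For LR, the two vectors $g_{iy}$ are multiples of $x_i$, with coefficients of absolute value $\alpha_i^*/C$ and $1-\alpha_i^*/C$. As $m_{iy}\le C$, we have $\Sigma\preceq C\sum_ix_ix_i^T$. Thus $\|\Sigma\|\le\Lambda_s$ and $\sum_it_i\le C\operatorname{tr}Q$.

For any index set $S$, it follows that

$$\Bigl\|\sum_{i\in S}p_i\Bigr\|^2\le\Lambda_s\sum_{i\in S}a_i,\qquad\Bigl\|\sum_{j\in S}q_j\Bigr\|^2\le\Gamma_s\sum_{j\in S}b_j. \tag{28}$$

The second bound also uses $\|\sum_{j\in S}q_j\|^2\le(\|Q\|/Q_{\min})\sum_{j\in S}\|q_j\|^2$.

Since $\|q_j\|^2\le\min\{1,t_j\}b_j$, we obtain

$$X^2\le\Lambda_sA\Bigl(\sum_j\|q_j\|\Bigr)^2\le\Lambda_s\min\{K_s,\ C\operatorname{tr}Q,\ l\}\,AB.$$

For the remaining bound we use the classical dyadic splitting of a triangular sum (cf. Oswald, 1994). Bisect $\{1,\dots,l\}$ recursively, in $\lceil\log_2l\rceil$ levels. Each pair $i<j$ is separated by exactly one bisection. A bisection into a left part $S$ and a right part $S'$ contributes $(\sum_Sp_i)^T(\sum_{S'}q_j)$ to $X$. The sets at one level are disjoint, so by (28) and Cauchy–Schwarz each level contributes at most $\sqrt{\Lambda_s\Gamma_sAB}$ in absolute value. Now apply (24). ∎

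### A.6 Proof of Theorem 4

By the implicit function theorem applied to (13), a sweep is a smooth map of the feasible set near $\alpha^*$. Its derivative $G$ at $\alpha^*$ acts on vectors whose blocks have zero sum. It is the block Gauss–Seidel iteration for the quadratic form $\|\sum_iF_iv_i\|^2+\sum_{i,y}|v_{iy}|^2/\alpha^*_{iy}$.

Theorem 1 and (15) give $\alpha^s\to\alpha^*$. If the spectral radius $\rho(G)$ is less than one, then $\limsup\|\alpha^s-\alpha^*\|^{1/s}\le\rho(G)$ (Ortega and Rheinboldt, 1970, Section 10.1). Also $\Delta_s=O(\|\alpha^s-\alpha^*\|^2)$. It therefore suffices to prove $|z|^2\le N_\infty/(1+N_\infty)$ for every eigenvalue $z$ of $G$.

Let $v\ne0$ be a complex eigenvector, and let $\dagger$ denote the conjugate transpose. Put $p_i=F_iv_i$, $U_j=\sum_{i\le j}p_i$, and

$$a=\sum_{i,y}\frac{|v_{iy}|^2}{\alpha^*_{iy}},\qquad d=a+\sum_i\|p_i\|^2,\qquad S=\sum_ip_i^\dagger U_{i-1},\qquad A=a+\|U_l\|^2=d+2\operatorname{Re}S.$$

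Testing the Gauss–Seidel equation of block $i$ against $v_i$ gives

$$z\sum_y\frac{|v_{iy}|^2}{\alpha^*_{iy}}+p_i^\dagger\Bigl(z\sum_{j\le i}p_j+\sum_{j>i}p_j\Bigr)=0.$$

The sum over $i$ is $z(d+S)+\bar S=0$. Since $|d+S|^2=|S|^2+dA$,

$$|z|^2=\frac{|S|^2}{|S|^2+dA}.$$

It remains to show that $|S|^2\le N_\infty dA$.

By (18) with $m=\alpha^*$, we have $\sum_i\|p_i\|\le\sqrt{\kappa a}$. Hence $d$ and $A$ both lie in $[a,(1+\kappa)a]$, and

$$(\operatorname{Re}S)^2=(A-d)^2/4\le\kappa\,dA/4. \tag{29}$$

Next, parametrize the closed polygon $0,U_1,\dots,U_l,0$ by arc length, and let $T$ be its length. Integrating over each edge shows that $\operatorname{Im}S=\operatorname{Im}\int(U')^\dagger U$. Because $\int U'=0$, we may replace $U$ by $U-\bar U$. Cauchy–Schwarz and (20) then give $|\operatorname{Im}S|\le T^2/(2\pi)$, as in Hurwitz's proof of the isoperimetric inequality.

Let $\eta=\|U_l\|/\sqrt a\le\sqrt\kappa$. Then

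$$T^2\le a(\sqrt\kappa+\eta)^2\le a(\kappa+3\sqrt\kappa\,\eta)\le a\sqrt{\kappa^2+9\kappa}\,\sqrt{1+\eta^2}.$$

As $A=a(1+\eta^2)$, we conclude that

$$(\operatorname{Im}S)^2\le\frac{\kappa^2+9\kappa}{4\pi^2}\,aA. \tag{30}$$

Always $a\le d$. For LR, $\|p_i\|^2=\kappa_i\sum_y|v_{iy}|^2/\alpha^*_{iy}$, so $a\le d/(1+\kappa_{\min})$. Adding (29) and (30) completes the proof. ∎

### A.7 Proof of Theorem 5

We use the scalar variables of (2). Let $\nu=1-\gamma^2$ and $\psi(\beta)=\log(\beta/(C-\beta))$, and let $\mathbf 1$ be the vector of ones. Since $l$ is even, $Q$ is circulant, with entries $Q_{ij}=Q_{i-j}$, where $Q_k=\gamma^2+\nu(-1)^k$. Its row sums are $l\gamma^2$.

It follows that $\alpha^*=\beta^*\mathbf 1$, where $\beta^*\in(0,C/2]$ solves $\psi(\beta^*)+l\gamma^2\beta^*=0$. All $h_i$ equal $h=\beta^*(1-\beta^*/C)=1/\psi'(\beta^*)$, and $\kappa=lh$.

**Part (c).** If $\gamma=0$, then $\beta^*=C/2$ and $w^*=0$, which gives the stated values.

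If $\gamma>0$, the first coordinate vector certifies the margin. The number $m=l\gamma^2\beta^*$ satisfies $m(1+e^m)=Cl\gamma^2$. From

$$e^m\le1+2m(1+e^m)\le e^m(1+4m)\le e^{5m}$$

we get $L/5\le m\le L$. Since $\beta^*/2\le h\le\beta^*$, we also have $m/(2\gamma^2)\le\kappa\le m/\gamma^2$. These two bounds prove (c).

**Part (a).** Let $\beta_k$ be the value written by the $k$th single update, with $\beta_k=\beta_0$ for $k\le0$. The method is the recurrence

$$\psi(\beta_k)+\sum_{j=0}^{l-1}Q_j\beta_{k-j}=0,\qquad k\ge1.$$

Here $Q_0=1$, and $\psi(\beta)+\beta$ is an analytic bijection from $(0,C)$ to $\mathbb R$ with positive derivative. So the recurrence defines a real-analytic map $\Psi$ of $(0,C)^{l-1}$ into itself, which advances the state $(\beta_{k-l+2},\dots,\beta_k)$ by one step. By Theorem 1, every orbit converges to $b^*=\beta^*\mathbf 1$.

The derivative $J$ of $\Psi$ at $b^*$ is the companion matrix of

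$$v_k/h+\sum_{j=0}^{l-1}Q_jv_{k-j}=0. \tag{31}$$

If $z\ne0$ is an eigenvalue of $J$, then $z^l$ is an eigenvalue of the matrix $G$ in Appendix A.6. Hence $\rho=\rho(J)<1$.

*A slow eigenvalue.* Substitute $v_k=(-e^x)^{-k}$ into (31), for a small complex $x\ne0$. Summing the two geometric series turns (31) into

$$e^{lx}=1+\frac{\Theta(x)}h,\qquad\Theta(x)=\Bigl(\frac\nu{1-e^x}+\frac{\gamma^2}{1+e^x}\Bigr)^{-1}.$$

The expression in parentheses is $-\nu/x+1/2+O(x)$. Thus $\Theta$ is analytic near zero, and

$$\Theta(x)=-\frac x\nu-\frac{x^2}{2\nu^2}+O(x^3),$$

uniformly for $\gamma\in[0,1/2]$. Put $x=\zeta/l$. It is enough to solve

$$\zeta=2\pi\mathrm i+\log\bigl(1+\Theta(\zeta/l)/h\bigr). \tag{32}$$

For large $\kappa$ and $l$, the logarithm is analytic on the disc $|\zeta-2\pi\mathrm i|\le1$. There it equals

$$-\frac\zeta{\nu\kappa}-\frac{\omega\zeta^2}{2\nu^2\kappa}+O\Bigl(\frac{\omega^2}\kappa\Bigr).$$

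By Rouché's theorem, (32) has a root in this disc, and the root satisfies $\zeta=2\pi\mathrm i+O(1/\kappa)$. Taking real parts in (32) gives

$$\Bigl(1+\frac1{\nu\kappa}\Bigr)\operatorname{Re}\zeta=\frac{2\pi^2\omega}{\nu^2\kappa}+O\Bigl(\frac{\omega^2}\kappa\Bigr).$$

Since $-e^{-\zeta/l}$ is an eigenvalue of $J$,

$$\rho^{2l}\ge e^{-2\operatorname{Re}\zeta}\ge1-(1+O(\omega))\frac{4\pi^2\omega}{\nu^2\kappa}. \tag{33}$$

*Constant starts converge no faster than $\rho$.* We use the classical construction of Koenigs (1884). Let $z$ be an eigenvalue of $J$ with $|z|=\rho>0$, and let $u\ne0$ satisfy $u^TJ=zu^T$. Define

$$\chi_k(b)=z^{-k}u^T\bigl(\Psi^k(b)-b^*\bigr).$$

Choose $\rho_1\in(\rho,\sqrt\rho)$ and a norm on $\mathbb C^{l-1}$ in which $\|J\|<\rho_1$. On a small complex ball about $b^*$, the map $\Psi$ extends holomorphically and shrinks the distance to $b^*$ by a factor of at most $\rho_1$. The remainder $\Psi(b)-b^*-J(b-b^*)$ is of second order, so $\chi_{k+1}-\chi_k=O((\rho_1^2/\rho)^k)$ uniformly on that ball. Thus $\chi_k$ converges there to a holomorphic function $\chi$, whose derivative at $b^*$ is $u^T$.

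Every real orbit enters the ball. Hence $\chi=\lim\chi_k$ exists on all of $(0,C)^{l-1}$. It is real-analytic, because locally $\chi=z^{-k}\chi\circ\Psi^k$ for some $k$.

We claim that $u^T\mathbf 1\ne0$. By (31), $J\mathbf 1$ agrees with $\mathbf 1$ except in its last entry, which is smaller by $(1/h+l\gamma^2)/(1/h+1)>0$. If $u^T\mathbf 1=0$, then $u^TJ\mathbf 1=0$, so $u_{l-1}=0$. Since $J$ is a companion matrix, $u^TJ=zu^T$ then reads $zu_1=0$ and $zu_j=u_{j-1}$ for $j\ge2$. This forces $u=0$, a contradiction.

The analytic function $\beta_0\mapsto\chi(\beta_0\mathbf 1)$ therefore has a nonzero derivative at $\beta^*$, and so has at most countably many zeros in $(0,C)$. For any other $\beta_0$, the distance $\|\Psi^k(\beta_0\mathbf 1)-b^*\|$ is at least a positive constant times $\rho^k$ for large $k$. The state at $k=sl$ is $(\alpha_2^s,\dots,\alpha_l^s)$, and (12) and (15) give $\Delta_s\ge\|\alpha^s-\alpha^*\|^2/(2C)$. Hence $\liminf\Delta_s^{1/s}\ge\rho^{2l}$, and (33) proves (a).

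**Part (b).** For $\gamma=0$, change the sign of every other coordinate of $\alpha-\alpha^*$. The Hessian of $D$ at $\alpha^*$ becomes $\mathbf 1\mathbf 1^T+I/h$. Put

$$v_i'=\cos\frac{\pi(i-1/2)}l+c,$$

where $c$ is chosen so that $v_l'/h+\sum_iv_i'=0$. Let $q_1=0$ and $q_j=(v_{j-1}'-v_j')/h$ for $j\ge2$, and set $v=v'-q$. Telescoping gives

$$v_i'/h+\sum_{j\le i}v_j'+\sum_{j>i}v_j=0\qquad\text{for every }i.$$

So one Gauss–Seidel sweep on the quadratic model maps $v$ to $v'$.

The cosines have sum zero and sum of squares $l/2$. The model value at $v'$ is therefore at least $\|v'\|^2/(2h)\ge l/(4h)$. The decrease during the sweep is

$$\frac12\Bigl(1+\frac1h\Bigr)\|q\|^2=\frac{1+h}{h^3}\,l\sin^2\frac\pi{2l}\le\frac{\pi^2(1+h)}{4lh^3}.$$

The ratio of the decrease to the remaining value is at most $\pi^2(1+h)/\kappa^2=\pi^2\omega/\kappa$. Start the actual method at displacement $\varepsilon v$ from $\alpha^*$, in these coordinates. As $\varepsilon\to0$, the ratio $\Delta_1/\Delta_0$ tends to its value in the quadratic model, which is at least $1/(1+\pi^2\omega/\kappa)\ge1-\pi^2\omega/\kappa$. ∎

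### A.8 Proof of Theorem 6

Since $P^*\le Cl\log2$, we have $\xi>0$. Suppose that $k$ updates, with increments $z_1,\dots,z_k$, reach a point $\alpha$ with $\Delta(\alpha)\le P^*/2$. By (16) and (17),

$$P^*/2\le E(\alpha)\le\xi\sum_i\alpha_i+P^*/4.$$

So $\sum_i\alpha_i\ge P^*/(4\xi)$, and the assumption on $\alpha^0$ gives $\sum_j|z_j|\ge P^*/(8\xi)$.

By (14), update $j$ decreases $D$ by at least $Q_{\min}z_j^2/2$. The total decrease is at most $\Delta_0\le P^*$. Hence

$$\Bigl(\frac{P^*}{8\xi}\Bigr)^2\le k\sum_jz_j^2\le\frac{2kP^*}{Q_{\min}},$$

which is the claimed bound. ∎

### A.9 Proof of Theorem 8

Use the notation of Appendix A.3, with $\alpha'$ the accepted iterate. Bounds (25)–(27) did not use exact minimization, only feasibility and descent, so they remain valid. Let $K$ be any of the stated upper bounds on $\sum_it_i$, and write $N=N(K)$. Note that $K\le4N$. By (12) and (15), $A\le2\Delta_{s+1}$.

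Let $\hat\alpha_i$ be the exact minimizer at update $i$, and put $r_i=F_i(\alpha_i'-\hat\alpha_i)$. Let $\hat\delta_i$ and $\delta_i$ be the exact and the achieved decrease, and let $\hat\delta=\sum_i\hat\delta_i$. By (14),

$$\mathrm{KL}_i(\alpha,\hat\alpha)+\tfrac12\|q_i-r_i\|^2=\hat\delta_i,\qquad\mathrm{KL}_i(\alpha',\hat\alpha)+\tfrac12\|r_i\|^2=\hat\delta_i-\delta_i\le\hat\delta_i. \tag{34}$$

By (12),

$$\frac{(\alpha'_{iy}-\alpha_{iy})^2}{m_{iy}}\le4\bigl(\sqrt{\alpha'_{iy}}-\sqrt{\alpha_{iy}}\bigr)^2\le8k(\alpha'_{iy},\hat\alpha_{iy})+8k(\alpha_{iy},\hat\alpha_{iy}).$$

Also $\|q_i\|^2\le2\|q_i-r_i\|^2+2\|r_i\|^2$. Thus (34) gives $B\le16\hat\delta$.

Condition (13) now holds for $\hat\alpha_i$, with weight vector $w^{(i)}-r_i$. Testing it against $\alpha_i'-\alpha_i^*$ as before gives

$$\mathrm{KL}_i(\alpha',\alpha^*)-\mathrm{KL}_i(\alpha',\hat\alpha)+\mathrm{KL}_i(\alpha^*,\hat\alpha)=-U_l^Tp_i+\sum_{j>i}p_i^Tq_j+p_i^Tr_i.$$

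Summing over $i$ and using (15) and (34), we obtain

$$\Delta_{s+1}\le X+\sum_ip_i^Tr_i+\hat\delta.$$

By (25), $X^2\le32N\Delta_{s+1}\hat\delta$. Moreover, $\sum_i\|p_i\|^2\le KA\le8N\Delta_{s+1}$ and $\sum_i\|r_i\|^2\le2\hat\delta$. Since $\sqrt{32}+4<10$,

$$\Delta_{s+1}\le10\sqrt{N\Delta_{s+1}\hat\delta}+\hat\delta\le\tfrac12\Delta_{s+1}+(50N+1)\hat\delta.$$

As $\theta\hat\delta\le\delta$, we get $\theta\Delta_{s+1}\le(100N+2)(\Delta_s-\Delta_{s+1})$. This implies the theorem. ∎

To justify the test (11), let $\tilde\alpha_{iy}=C_i\mathcal P_{w(\alpha)}(y\mid i)$. The left side of (11) is $\mathrm{KL}_i(\alpha,\tilde\alpha)$. If a feasible $\beta$ differs from $\alpha$ only in block $i$, convexity of the quadratic term gives

$$D(\beta)-D(\alpha)\ge\mathrm{KL}_i(\beta,\tilde\alpha)-\mathrm{KL}_i(\alpha,\tilde\alpha)\ge-\mathrm{KL}_i(\alpha,\tilde\alpha).$$

So (11) implies $\hat\delta_i-\delta_i\le\delta_i$, which is the hypothesis with $\theta=1/2$. If $\hat\delta_i=0$, the test holds before any inner step. Otherwise, along a convergent inner loop, its left side tends to zero and its right side tends to $\hat\delta_i>0$.

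### A.10 Proof of Theorem 9

Write $w=w(\alpha)$, $\Delta=\Delta(\alpha)$ and $p_i=F_i(\alpha_i-\alpha_i^*)$. In (18), take $m_{iy}=\max\{\alpha_{iy},\alpha^*_{iy}\}$.

The argument for (26), applied to one block, gives $t_i\le(\sqrt{\kappa_i}+R\sqrt\Delta)^2$. Also $t_i\le2C_iR^2$. If $\Delta\le P^*$, the first bound is at most $4\tau$ by (5), and for data with a margin the argument for (27) gives $t_i\le8R^2L/\gamma^2$. So $t_i\le\bar K$ for each stated choice of $\bar K$. By (12), (15) and (18), $\sum_i\|p_i\|^2\le2\bar K\Delta$.

Exact minimization over block $i$ does at least as well as moving a fraction $\eta\in[0,1]$ of the way to $\alpha_i^*$. By convexity of the logarithmic terms, its decrease $\hat\delta_i$ satisfies

$$\hat\delta_i\ge\eta\Bigl(w^Tp_i+\sum_y\bigl(\alpha_{iy}\log\alpha_{iy}-\alpha^*_{iy}\log\alpha^*_{iy}\bigr)\Bigr)-\frac{\eta^2}2\|p_i\|^2.$$

Sum over $i$, and use $\sum_ip_i=w-w^*$ and $w^T(w-w^*)\ge\frac12\|w\|^2-\frac12\|w^*\|^2$. This gives $\sum_i\hat\delta_i\ge(\eta-\eta^2\bar K)\Delta$. With $\eta=1/(1+2\bar K)$,

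$$\sum_i\hat\delta_i\ge\frac{1+\bar K}{(1+2\bar K)^2}\,\Delta\ge\frac\Delta{1+4\bar K}.$$

The expected decrease is this sum divided by $l$. ∎
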